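# Universal detection without the partition function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A universal detector can be used only if its threshold can be set. For a rich function class, this calls for a null probability that is exponentially small and has no usable formula. We show that this probability need not be computed.

Suppose that the null hypothesis is i.i.d., with known marginal $\pi^0$ on a finite alphabet. Let $S$ be a bounded statistic that is either a convex function of the empirical distribution or a U-statistic, and let $\Lambda_m=m^{-1}\log \mathsf E_0[e^{mS}]$ at sample size $m$. For $N$ observations we prove the following:

(i) A randomized algorithm that accesses $S$ only by evaluating it returns a number $V$ with $\mathsf P_0\{V\ge t\}\le e^{-t}$ for all $t$. On every data sequence, with high probability, $V$ is at least $NS-\sum_{m\le N}\Lambda_m$, less a logarithmic term. The cost is polynomial in $N$, the alphabet size, the range of $S$, and $\log(1/\min\pi^0)$. The algorithm runs a Gibbs sampler, but no mixing assumption is made.

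(ii) The sum $\sum_m\Lambda_m$ is optimal in the worst case. For decreasing step profiles $\{\Lambda_m\}$, a black-box converse matches it up to one logarithmic term per step.

(iii) Given an oracle for its statistic, the mismatched universal detector of any function class can be calibrated with a penalty within a factor $1+\log N$ of the best possible, plus a logarithmic term. Under a mild lower bound on $\min\pi^0$, any detector on $n$ observations can be converted into a test on $O(n)$ observations that has a guaranteed false-alarm bound and retains both error exponents, up to a fixed tolerance and a fixed cap, against every i.i.d. alternative.

For statistics with bounded differences, (i) extends to arbitrary alphabets using only samples from $\pi^0$.

## I. INTRODUCTION

Suppose that observations $Z_1,\dots,Z_N$ are i.i.d. with known marginal $\pi^0$ under $H_0$, and that no model is available for $H_1$. Huang, Unnikrishnan, Meyn, Veeravalli and Surana [1] proposed to choose a function class $\mathcal F$ and to threshold the *mismatched divergence*

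$$D^{\rm MM}(\Gamma^N\|\pi^0)=\sup_{f\in\mathcal F}\big(\Gamma^N(f)-\log\pi^0(e^f)\big),\tag{1}$$

where $\Gamma^N$ is the empirical distribution. For a $d$-dimensional linear class on a fixed finite alphabet, this detector has the best error exponent available from the class, and its null bias is asymptotically $d/(2N)$ [1], [2].

These limits do not supply a threshold when the class is rich or the alphabet is comparable to $N$. The same is true if the statistic is the training error of a support vector machine (SVM), or the output of a program that inspects many observations at once. Yet these are the settings that motivate the approach of [1]. We ask how much of the large-deviation performance of such a statistic can be realized by an efficient test with a guaranteed false-alarm probability.

Call $V$ a *certificate* if it is computed from the data and independent randomness, and satisfies $\mathsf E_0[e^V]\le1$. That is, $e^V$ is an e-value. The test $\mathbb I\{V\ge t\}$ then has false-alarm probability at most $e^{-t}$.

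The Chernoff bound turns a statistic $S$ into the certificate $N(S-\Lambda_N)$. However, the partition function $e^{N\Lambda_N}$ is a sum of exponentially many terms. A Monte Carlo test avoids this sum, but it needs about $e^{t}$ simulations to reach level $e^{-t}$.

The main result of this paper identifies what can be certified in polynomial time. For convex statistics and U-statistics it is

$$\sum_{m=1}^N\,(S-\Lambda_m),\tag{2}$$

where $S$ is evaluated on the full sample. The algorithm does not know any of the $\Lambda_m$. For bounded statistics on a finite alphabet, we obtain:

(i) The value (2) is achieved on every individual sequence, up to a logarithmic term (Theorem 2.1). No independence is required under $H_1$.

(ii) A black-box procedure cannot improve on (2) in the worst case (Theorem 2.6). The converse covers step profiles for which the summands in (2) are essentially non-negative. In particular, the Chernoff certificate is out of reach in general.

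(iii) The detector (1) can be calibrated for any $\mathcal F$ from evaluations of (1) alone (Prop. 3.1).

(iv) Suppose that a detector on $n$ observations has an unknown false-alarm probability $e^{-n\eta}$ and a sufficiently small polynomial miss probability. Then $N$ observations yield a certificate of size $(N-n)\eta$, up to logarithmic terms, and the loss of $n$ observations is unavoidable. A variant retains both error exponents (Theorem 3.2 and Prop. 3.3).

Monte Carlo tests that remain valid without mixing go back to Besag and Clifford [3]; see also [4], [5]. Their p-values are at best inverse polynomial in the number of simulations. Importance sampling can give smaller valid p-values [6], but its power depends on a good proposal. Sample splitting [7] is valid for any class, but it is not guaranteed to approach (1). Finite-sample thresholds are known for particular models, such as logistic regression [8]. Recent work on computationally bounded testing [9], [10] treats a fixed pair of hypotheses, where calibration does not arise.

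Our estimator is a form of annealed importance sampling run in reverse. Its unbiasedness is the identity of Jarzynski [11] and Neal [12], and a reverse scheme that deletes observations one at a time appears in [13]. The usual guarantees of accuracy for such estimators require mixing. The observation that a slowly mixing chain still becomes *locally* stationary is taken from Liu et al. [14]. The convexity condition below is the leave-one-out property used in [15]. Random walks driven by a weak oracle are used for a different purpose, PAC learning, in [16].

What is new here, to our knowledge, is that local stationarity and Han's inequality together yield the global bound (2), and that this bound is optimal.

## II. CALIBRATION BY DELETION

### A. Notation and essentials

Unless stated otherwise, $\mathsf Z$ is finite and $\pi^0(z)\ge e^{-B}$ for all $z$, where $B\ge1$. We take $N\ge2$ and write $[N]=\{1,\dots,N\}$. For $I\subset[N]$, let $P_I$ denote the product of copies of $\pi^0$ on $\mathsf Z^I$. Running times count real arithmetic operations, including exponentials, logarithms and draws from explicit finite distributions.

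Two standard facts are used. The first is the variational inequality

$$Q(g)-D(Q\|P)\le\log P(e^g),\tag{3}$$

with equality when $Q\propto Pe^g$. The second is Han's inequality for relative entropy [17, Thm. 4.9]. If $|I|=m$, $Q$ is any distribution on $\mathsf Z^I$, and $Q_{-i}$ is its marginal on $I\setminus i$, then

$$\frac1m\sum_{i\in I}D(Q_{-i}\|P_{I\setminus i})\le\frac{m-1}{m}D(Q\|P_I).\tag{4}$$

A *statistic* is a family of functions $S_I:\mathsf Z^I\to[-b,b]$, indexed by the non-empty $I\subset[N]$, with $b\ge1$. We write $S_I(x)$ for its value on the coordinates of $x$ in $I$. A *query* is one evaluation of one $S_I$. Define

$$H_I=|I|\,S_I,\qquad H_\emptyset=0,\qquad \Lambda_I=\frac1{|I|}\log P_I(e^{H_I}),$$

and let $\Lambda_m$ be the average of $\Lambda_I$ over all $I$ with $|I|=m$.

The statistic is *convex* if, whenever $|I|\ge2$,

$$S_I(x)\le\frac1{|I|}\sum_{i\in I}S_{I\setminus i}(x).\tag{5}$$

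For a general statistic, the failure of (5) is measured by $\Delta=\sum_{m}\Delta_m$, where $\Delta_1=0$ and, for $m\ge2$,

$$\Delta_m=(m-1)\sup_{|I|=m,\;x}\Big(S_I(x)-\frac1m\sum_{i\in I}S_{I\setminus i}(x)\Big)_+ .$$

There are three basic examples of convex statistics.

1. *Convex functionals.* Take $S_I=\Phi(\Gamma_I)$, where $\Phi$ is convex and $\Gamma_I$ is the empirical distribution of the coordinates in $I$. Then (5) holds because $\Gamma_I$ is the average of the $\Gamma_{I\setminus i}$.
2. *Optimized averages.* For the same reason, (5) holds for $S_I(x)=\sup_f|I|^{-1}\sum_{i\in I}g_{f,i}(x_i)$.
3. *U-statistics.* Given $g:\mathsf Z^n\to\mathbb R$ and $|I|\ge n$, let $U_I(g)$ be the average of $g(x_J)$ over all ordered $n$-tuples $J$ of distinct indices in $I$. Then (5) holds with equality for $|I|>n$. We obtain a convex statistic by assigning the value $\max g$ when $|I|<n$.

The Gibbs distribution on $\mathsf Z^I$ is $G_I=P_Ie^{H_I-|I|\Lambda_I}$. If (5) holds at a set $I$ of size $m$, then taking $Q=G_I$ in (3) and (4) gives

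$$\begin{aligned}\Lambda_I&=Q(S_I)-\frac{D(Q\|P_I)}m\\&\le\frac1m\sum_{i\in I}\Big(Q(S_{I\setminus i})-\frac{D(Q_{-i}\|P_{I\setminus i})}{m-1}\Big)\le\frac1m\sum_{i\in I}\Lambda_{I\setminus i}.\end{aligned}\tag{6}$$

Hence $\Lambda_m$ is non-increasing for a convex statistic.

### B. The deletion algorithm

For $i\in I$, let $x^{i\leftarrow y}$ denote $x$ with its $i$th coordinate replaced by $y$, and put

$$L_{I,i}(x)=\log\sum_{y\in\mathsf Z}\pi^0(y)\exp H_I(x^{i\leftarrow y}).$$

To *update site $i$* is to replace $x_i$ by a letter $y$ drawn with probability $\pi^0(y)\exp\big(H_I(x^{i\leftarrow y})-L_{I,i}(x)\big)$. This is the Gibbs sampler for $G_I$, and each update costs $|\mathsf Z|$ queries.

Given $\delta\in(0,1)$, set

$$T=\lceil N^2(B+2b)\rceil,\qquad R=\lceil4N^2b\log(1/\delta)\rceil.\tag{7}$$

A *run* on the data $z\in\mathsf Z^N$ starts from $I=[N]$, $x=z$ and $W=H_{[N]}(z)$. It repeats the following stage until $I$ is empty:

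1. Draw $\tau$ uniformly from $\{0,\dots,T-1\}$. Perform $\tau$ updates, each at an independent uniform site of $I$.
2. Draw $i$ uniformly from $I$. Add $H_{I\setminus i}(x)-L_{I,i}(x)$ to $W$, and delete $i$ from $I$.

The algorithm performs $R$ independent runs on the same data, with results $W_1,\dots,W_R$, and returns

$$V=\log\Big(\frac1R\sum_{k=1}^Re^{W_k}\Big).$$

It makes at most $2RNT|\mathsf Z|$ queries.

As an illustration, suppose that $S_I=\Gamma_I(f)$. Every run then returns $\sum_t f(z_t)-N\log\pi^0(e^f)$, which is the normalized statistic of the statistical SVM in [1].

**Theorem 2.1:** For any statistic bounded by $b$:

(i) $\mathsf E_0[e^V]=1$.

(ii) For every $z\in\mathsf Z^N$, with probability at least $1-\delta$ over the randomness of the algorithm,

$$V\ge NS_{[N]}(z)-\sum_{m=1}^N\Lambda_m-\Delta-\log R-2.\tag{8}$$

If the statistic is convex, then $\Delta=0$.

The proof rests on two lemmas about a single run.

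**Lemma 2.2:** $\mathsf E_0[e^W]=1$.

*Proof.* Condition on the numbers of updates, the update sites and the order of deletion. These are independent of the data. We claim that after every operation,

$$\mathsf E_0\big[e^W\mathbb I\{x_I=y\}\big]=P_I(y)e^{H_I(y)},\qquad y\in\mathsf Z^I.\tag{9}$$

This holds initially. An update preserves (9), because it leaves $W$ unchanged and the right side is proportional to $G_I$.

Consider the deletion of site $i$. Summing the right side of (9) over $y_i$ gives $P_{I\setminus i}e^{L_{I,i}}$. The factor $e^{H_{I\setminus i}-L_{I,i}}$ does not depend on $y_i$, and it converts this sum to $P_{I\setminus i}e^{H_{I\setminus i}}$. So deletion also preserves (9). The case $I=\emptyset$ is the lemma. ∎

**Lemma 2.3:** For every fixed $z\in\mathsf Z^N$,

$$\mathsf E[W]\ge NS_{[N]}(z)-\sum_{m=1}^N\Lambda_m-\Delta-1.\tag{10}$$

*Proof.* Fix $I$ with $|I|=m$. For a distribution $Q$ on $\mathsf Z^I$, let $Q^{(i)}$ be the distribution obtained by updating site $i$, and define

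$$d(Q)=\frac1m\sum_{i\in I}\big(D(Q\|G_I)-D(Q^{(i)}\|G_I)\big).$$

*Step 1: the gain from a deletion.* The distribution $Q^{(i)}$ has marginal $Q_{-i}$, and its conditional law at site $i$ is that of $G_I$. The marginal of $G_I$ on $I\setminus i$ is $P_{I\setminus i}e^{L_{I,i}-m\Lambda_I}$. Therefore

$$\begin{aligned}D(Q\|G_I)&=D(Q\|P_I)-Q(H_I)+m\Lambda_I,\\ D(Q^{(i)}\|G_I)&=D(Q_{-i}\|P_{I\setminus i})-Q(L_{I,i})+m\Lambda_I .\end{aligned}$$

Subtract these identities and average over $i$. Applying (4) and then (3), we obtain

$$\frac1m\sum_{i\in I}Q(L_{I,i})\le d(Q)+Q(H_I)-\frac{D(Q\|P_I)}m\le d(Q)+(m-1)Q(S_I)+\Lambda_I.$$

By the definition of $\Delta_m$, we also have $m^{-1}\sum_iH_{I\setminus i}\ge(m-1)S_I-\Delta_m$ pointwise. The terms in $Q(S_I)$ cancel, leaving

$$\frac1m\sum_{i\in I}Q\big(H_{I\setminus i}-L_{I,i}\big)\ge-\Lambda_I-\Delta_m-d(Q).\tag{11}$$

This holds for every $Q$, however far it is from $G_I$.

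*Step 2: local stationarity.* Condition on the event that the current index set is $I$. Let $Q_t$ be the law of $x_I$ after $t$ updates in this stage, so that $Q_{t+1}=m^{-1}\sum_iQ_t^{(i)}$. Convexity of divergence gives

$$D(Q_{t+1}\|G_I)\le D(Q_t\|G_I)-d(Q_t).$$

Every point has $G_I$-probability at least $e^{-m(B+2b)}$. Consequently,

$$\frac1T\sum_{t=0}^{T-1}d(Q_t)\le\frac{D(Q_0\|G_I)}T\le\frac{m(B+2b)}T\le\frac m{N^2}.$$

*Step 3: summation.* Since $\tau$ is uniform, (11) shows that the conditional mean of the increment of $W$ in this stage is at least $-\Lambda_I-\Delta_m-m/N^2$. The set $I$ is uniform among sets of size $m$. Averaging over $I$ and summing over $m$ gives (10). ∎

*Proof of Theorem 2.1.* Part (i) follows from Lemma 2.2.

For (ii), note that $|W|\le Nb+\sum_m(2m-1)b\le\frac32N^2b$. Markov's inequality applied to the non-negative variable $\frac32N^2b-W$ gives

$$\mathsf P\{W\ge\mathsf E[W]-1\}\ge\frac1{1+3N^2b}\ge\frac1{4N^2b}.$$

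By (7), at least one of the $R$ runs satisfies this inequality, except with probability $\delta$. Since $V\ge\max_kW_k-\log R$, the bound (8) follows from (10). ∎

Exact evaluation of $S$ is not required. Suppose that the algorithm is run on a statistic $\hat S$, also bounded by $b$, that is chosen independently of the data. Part (i) is unaffected. If $\hat S$ is uniformly within $\zeta$ of $S$, then the right side of (8) changes by at most

$$2N\zeta+N(N-1)\zeta\le2N^2\zeta.\tag{12}$$

### C. Tail probabilities and general alphabets

The bound (8) can be expressed through the actual null tail probabilities. This matters when the Chernoff bound is not exponentially tight.

**Proposition 2.4:** Let $m_0\ge0$, and let $S_I$ take values in $[0,1]$ for $|I|>m_0$. Suppose that whenever $|I|=m\ge m_0+2$, condition (5) holds and

$$\frac1m\sum_{i\in I}(S_{I\setminus i}-S_I)^2\le v_m .$$

Fix $s,\gamma\in(0,1]$ and $\bar\eta\ge1$, and put $p_m=\max_{|I|=m}P_I\{S_I\ge s\}$. Then a transform of $S$, with $b=4\bar\eta/\gamma^2$, yields a certificate $V$ with the following property. For every $z$ with $S_{[N]}(z)\ge s+\gamma$, with probability at least $1-\delta$,

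$$V\ge\sum_{m=m_0+1}^N\frac1m\log\frac1{p_m+e^{-m\bar\eta}}-\frac{\bar\eta}{\gamma^2}\sum_{m=m_0+2}^N(m-1)v_m-\log R-2.\tag{13}$$

*Proof.* Let $w(u)=-\bar\eta\gamma^{-2}(s+\gamma-u)_+^2$. Apply Theorem 2.1 to the statistic $\tilde S_I$ equal to $w(S_I)$ for $|I|>m_0$, and to zero otherwise. Then $\tilde S_{[N]}(z)=0$.

We have $w\le0$ everywhere, and $w(u)\le-\bar\eta$ for $u<s$. Hence $\tilde\Lambda_m\le m^{-1}\log(p_m+e^{-m\bar\eta})$ for $m>m_0$, while $\tilde\Lambda_m=0$ for $m\le m_0$.

Moreover, $w'\ge0$ and

$$w(u')\ge w(u)+w'(u)(u'-u)-\bar\eta\gamma^{-2}(u'-u)^2 .$$

Together with (5), this gives $\tilde\Delta_m\le\bar\eta\gamma^{-2}(m-1)v_m$ for $m\ge m_0+2$. For smaller $m$ we have $\tilde\Delta_m=0$, because $w\le0$. ∎

The dependence on the alphabet can be removed when no single observation has much influence.

**Proposition 2.5:** Let $\mathsf Z$ be any measurable space, and suppose that $\pi^0$ is available only through samples. Let $S$ be a measurable statistic bounded by $b$, such that changing one coordinate changes each $H_I$ by at most $c$. Put $K=\lceil Ne^c\rceil$. Then Theorem 2.1 holds with the constant 2 in (8) replaced by 3. The cost is that of an alphabet of $K$ equally likely letters, together with at most $RNK$ samples from $\pi^0$.

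*Proof.* In each run, form a fresh $N\times K$ array $Y$. Row $i$ contains $z_i$ at an independent uniform position $k_i$, and independent samples from $\pi^0$ elsewhere. Perform the run on the alphabet $[K]$ with the uniform null, the data $(k_1,\dots,k_N)$, and the statistic

$$S'_I(x)=S_I\big((Y_{i,x_i})_{i\in I}\big).$$

Under $H_0$ the array is independent of the positions, so Lemma 2.2 applies conditionally on $Y$.

Now fix $z$. Lemma 2.3 applies conditionally on the array and the positions, and $\Delta'\le\Delta$. Let $\nu_I$ be the product over $i\in I$ of the measures $(1-1/K)\pi^0+\delta_{z_i}/K$. Jensen's inequality gives

$$\mathsf E[\Lambda'_I]\le|I|^{-1}\log\nu_I(e^{H_I}).$$

Replacing one factor of $\nu_I$ by $\pi^0$ reduces the integral by a factor of at most $1+e^c/K$. Hence $\mathsf E[\Lambda'_I]\le\Lambda_I+1/N$, and (10) holds with one additional unit of loss. The proof of Theorem 2.1 now applies unchanged. ∎

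The two propositions can be combined. Let $\Phi$ be a fixed convex function with values in $[0,1]$ that is Lipschitz in total variation. After rescaling, examples include the Kolmogorov distance to $\pi^0$, the discrepancy defined by a bounded kernel, and the 1-Wasserstein distance on a bounded space.

For $S_I=\Phi(\Gamma_I)$ we have $v_m=O(m^{-2})$, and the transformed statistic has bounded differences. If $p_m\le e^{-m\eta+o(m)}$ with $\eta\le\bar\eta$, then the right side of (13) is at least $N\eta-o(N)$. Thus, whenever the observed statistic is at least $s+\gamma$, the null exponent at level $s$ is certified without being known.

### D. A converse

The sum in (8) involves the statistic at sample sizes much smaller than $N$. We now show that this is forced.

Fix integers $n_1,\dots,n_r\in[N]$ and rational numbers $\theta_1,\dots,\theta_r\in(0,1)$, and define the step profile

$$a_m=\sum_{j:\,n_j\le m}\log(1/\theta_j).$$

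Choose integers $K_j$ for which $\theta_jK_j$ is an integer. Let $\pi^0$ be uniform on $\mathsf Z=\prod_j[K_j]$, and put $b=a_N+\log N+1$.

**Theorem 2.6:** Consider a randomized test with unlimited computation that makes at most $q$ queries. Suppose that its false-alarm probability is at most $e^{-t}$ for every convex statistic bounded by $b$, where

$$t\ge\sum_{m=1}^Na_m+r\log\big(4r(q+1)\big)+\log4 .\tag{14}$$

Then there are a convex statistic bounded by $b$ and a sequence $z$ such that

$$S_{[N]}(z)=0,\qquad -a_m\le\Lambda_m\le-a_m+1/N\quad\text{for all }m,$$

and the test rejects $H_0$ on $z$ with probability at most $1/2$.

On this instance Theorem 2.1 certifies $\sum_ma_m-\log R-3$. The exact p-value, as the proof shows, is the smaller number $e^{-Na_N}$.

*Proof.* A sequence in $\mathsf Z^N$ consists of $r$ layers, of which the $j$th lies in $[K_j]^N$. A *$j$-box* is a product of $N$ subsets of $[K_j]$, each of size $\theta_jK_j$. Put $\kappa=4r(q+1)$. For each $j$, draw $M_j=\lceil\theta_j^{-n_j}/\kappa\rceil$ independent uniform $j$-boxes.

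Say that $(I,x)$ *hits* a $j$-box if $|I|\ge n_j$ and the $j$th layer of $x_I$ lies in the projection of that box onto $I$. Define $S^{\rm all}_I(x)=0$ if $(I,x)$ hits some $j$-box for every $j$ with $n_j\le|I|$, and $S^{\rm all}_I(x)=-b$ otherwise. Define $S^{\rm one}$ in the same way, using only the first box of each layer.

For both statistics the value zero persists under deletion of a coordinate, so both are convex. For $|I|=m$ we have $P_I\{S^{\rm one}_I=0\}=e^{-ma_m}$. By the choice of $b$, the statistic $S^{\rm one}$ has the stated profile.

Draw $z$ by choosing each layer uniformly from its first box, and run the test with $S^{\rm one}$. Count $([N],z)$ as one additional query. All $q+1$ queries are independent of the remaining boxes. Each query hits one of the remaining $j$-boxes with probability at most $(M_j-1)\theta_j^{n_j}\le1/\kappa$.

With probability at least $3/4$, therefore, no such hit occurs. In that case the test behaves identically with $S^{\rm all}$, and each layer of $z$ lies in exactly one box. Call the latter event $\mathcal U$. We have shown that

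$$\mathsf P\{\text{reject with }S^{\rm one}\}\le\tfrac14+\mathsf P\{\text{reject with }S^{\rm all},\ \mathcal U\}.$$

Given the boxes, the density of $z$ with respect to $P_{[N]}$ is $\prod_j\theta_j^{-N}$ on the product of the first boxes. The statistic $S^{\rm all}$ is invariant under permutations of the boxes within a layer. By symmetry, the last probability equals

$$\prod_j\frac{\theta_j^{-N}}{M_j}\cdot\mathsf P_0\{\text{reject with }S^{\rm all},\ \mathcal U\},$$

where under $\mathsf P_0$ the data are independent of the boxes. This is at most

$$e^{-t}\kappa^r\prod_j\theta_j^{-(N-n_j)}\le e^{-t}\kappa^r\exp\Big(\sum_ma_m\Big)\le\tfrac14 .$$

The test thus rejects with probability at most $1/2$ on average over $(S^{\rm one},z)$, and hence for some fixed choice of this pair. ∎

## III. UNIVERSAL HYPOTHESIS TESTING

### A. Mismatched universal detector

Let $\mathcal F$ be any class of real functions on $\mathsf Z$ that contains zero. Define

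$$\rho_m=\log\mathsf E_0\big[\exp\big(mD^{\rm MM}(\Gamma^m\|\pi^0)\big)\big].$$

This is the logarithm of the Shtarkov sum [18] of the twisted distributions $\pi^f=\pi^0e^f/\pi^0(e^f)$.

**Proposition 3.1:** Take $b=B$ in (7).

(i) There is a certificate $V$, computed from at most $2RNT|\mathsf Z|$ evaluations of the mismatched divergence, such that for every data sequence, with probability at least $1-\delta$,

$$V\ge ND^{\rm MM}(\Gamma^N\|\pi^0)-\sum_{m=1}^N\frac{\rho_m}m-\log R-2 .$$

Moreover, $\sum_m\rho_m/m\le(1+\log N)\rho_N$.

(ii) Suppose that a certificate, efficient or not, satisfies $V\ge ND^{\rm MM}(\Gamma^N\|\pi^0)-\rho$ with probability at least $1-\delta$ on every sequence. Then $\rho\ge\rho_N+\log(1-\delta)$.

*Proof.* The function $D^{\rm MM}(\,\cdot\,\|\pi^0)$ is convex, with values in $[0,B]$. Theorem 2.1 therefore applies, with $\Lambda_m=\rho_m/m$. Also,

$$e^{\rho_m}=\sum_{x\in\mathsf Z^m}\sup_{f\in\mathcal F}\prod_{i=1}^m\pi^f(x_i).$$

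Moving the sum over the last coordinate inside the supremum gives $\rho_m\ge\rho_{m-1}$, which completes (i). For (ii), observe that $1\ge\mathsf E_0[e^V]\ge(1-\delta)e^{\rho_N-\rho}$. ∎

The algorithm needs no dimension or entropy bound for $\mathcal F$. If $\rho_m\le Cm^\alpha$ for some $\alpha\in(0,1]$, then the sum is at most $CN^\alpha/\alpha$.

By Prop. 2.5, part (i) extends to arbitrary alphabets, with one more unit of loss, when $\mathcal F$ is bounded in span norm and (1) is measurable. This covers the bounded kernel classes proposed in [1, Sec. IV].

### B. Arbitrary detectors

Let $\phi:\mathsf Z^n\to\{0,1\}$ be any detector, available only through calls. Suppose that under $\pi^0$ and an i.i.d. alternative $\pi^1$,

$$\mathsf P_0\{\phi=1\}\le e^{-n\eta},\qquad\mathsf P_1\{\phi=0\}\le e^{-n\beta}.\tag{15}$$

The certificates below are computed without knowledge of $\eta$, $\beta$ or $\pi^1$. They are valid for every $\phi$, including one whose claimed false-alarm probability is wrong.

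**Theorem 3.2:**

(i) Let $N\ge n$, and take $b=B+\log N$ in (7). There is a certificate $V$, computed with time and calls to $\phi$ polynomial in $N$, $|\mathsf Z|$, $B$ and $\log(1/\delta)$, such that whenever (15) holds with $0\le\eta\le B$,

$$\mathsf P_1\{V<(N-n+1)\eta-\log R-5\}\le2\delta+Nb\,e^{-n\beta}.$$

(ii) For each $\varepsilon\in(0,1)$ and $\bar\eta\ge1$ there is a constant $C$ with the following property. Suppose that $n\ge C(B+\log n)^2$ and $N\ge Cn$. Then there is a certificate $V$, computed with time and calls to $\phi$ polynomial in $N$ and $|\mathsf Z|$, such that whenever (15) holds with $\eta,\beta\in[0,\bar\eta]$,

$$\mathsf P_0\{V\ge N(\eta-\varepsilon)\}\le e^{-N(\eta-\varepsilon)},\qquad\mathsf P_1\{V<N(\eta-\varepsilon)\}\le e^{-N(\beta-\varepsilon)}.$$

*Proof.* Write $U_I=U_I(\phi)$. We begin with two preliminaries.

*Evaluation.* For each $m\in\{n,\dots,N\}$, draw in advance $M$ uniform ordered $n$-tuples of distinct elements of $[m]$. Use them to estimate $U_I$ for every $I$ of size $m$, listing $I$ in increasing order. By Hoeffding's inequality, all the estimates are within $\zeta$ of the truth, except with probability $2N|\mathsf Z|^Ne^{-2M\zeta^2}$.

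Both statistics used below are $b$-Lipschitz functions of $U_I$. Take $\zeta=1/(2N^2b)$. By (12), a polynomial value of $M$ then costs one unit in (8) or (13), and adds $\delta$ to the failure probability.

*A moment bound.* Inequality (6) holds for any marginal $\pi$, restricted to its support. Iterate it down to size $n$, and apply Jensen's inequality to the average over orderings. For $|I|=m\ge n$ this gives

$$\frac1m\log\mathsf E_\pi\big[e^{mU_I(g)}\big]\le\frac1n\log\mathsf E_\pi\big[e^{ng}\big].\tag{16}$$

This is a form of Hoeffding's bound for U-statistics [19]. If $A\subset\mathsf Z^n$ has probability at most $e^{-n\theta}$ with $\theta\ge0$, then the choice $g=\theta\,\mathbb I_A$ yields

$$\mathsf P_\pi\{U_I(\mathbb I_A)\ge u\}\le\exp\big(-m(u\theta-n^{-1}\log2)\big).\tag{17}$$

*Part (i).* Take $S_I=-b(1-U_I)$ for $|I|\ge n$, and $S_I=0$ otherwise. This statistic is convex. We have $\Lambda_m=0$ for $m<n$. For $m\ge n$, (16) gives

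$$\Lambda_m\le n^{-1}\log(e^{-n\eta}+e^{-nb})\le-\eta+1/N .$$

By Theorem 2.1, except with probability $2\delta$,

$$V\ge(N-n+1)\eta-Nb(1-U_{[N]})-\log R-4 .$$

Since $\mathsf E_1[1-U_{[N]}]\le e^{-n\beta}$, Markov's inequality completes the proof of (i).

*Part (ii).* Apply Prop. 2.4 to $U_I$, with

$$s=\gamma=\varepsilon/(8\bar\eta),\qquad m_0=2n,\qquad\delta=e^{-N\bar\eta}.$$

The false-alarm bound holds because $V$ is a certificate. To bound the miss probability we must estimate $v_m$ and $p_m$. Fix $x$ and a set $I$ of size $m>2n$, and let $J$ be a uniform ordered $n$-tuple of distinct elements of $I$.

For $v_m$, put $u_i=U_{I\setminus i}-U_I$, so that $\sum_iu_i=0$. Let $X=\sum_{i\in I}u_i\mathbb I\{i\notin J\}$. Then

$$\operatorname{Cov}(\phi(x_J),X)=\frac{m-n}m\sum_iu_i^2,\qquad\operatorname{Var}(X)=\frac{n(m-n)}{m(m-1)}\sum_iu_i^2 .$$

Since $\operatorname{Var}(\phi(x_J))\le1/4$, the Cauchy–Schwarz inequality shows that we may take

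$$v_m=\frac n{4(m-n)(m-1)},\qquad\text{so that}\qquad\sum_{m=2n+2}^N(m-1)v_m\le\frac n4\log\frac Nn .\tag{18}$$

For $p_m$ we use the blowing-up method of [20]. Let $A=\{\phi=1\}$, and let $A'$ be its Hamming neighborhood of radius $k=\lceil\sqrt{8n\log(1/\gamma)}\,\rceil$. We claim that

$$U_I(\mathbb I_A)\ge\gamma\quad\Longrightarrow\quad U_I(\mathbb I_{A'})\ge1-\gamma.\tag{19}$$

To see this, let $h(J)$ be the Hamming distance from $J$ to the set of tuples $J'$ of distinct indices with $x_{J'}\in A$. Reveal the entries of $J$ one at a time. Exchanging two candidate values for the next entry maps the possible completions bijectively, and alters at most two entries. Each martingale increment of $h$ therefore lies in an interval of length 2.

By the Azuma–Hoeffding inequality, each tail of $h-\mathsf E[h]$ beyond $y$ has probability at most $e^{-y^2/(2n)}$. If $\mathsf P\{h=0\}\ge\gamma$, it follows that $\mathsf E[h]\le k/2$, and then that $\mathsf P\{h>k\}\le\gamma$. Since $h(J)\le k$ implies $x_J\in A'$, this proves (19).

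Freeing $k$ specified coordinates multiplies the null probability of $A$ by at most $e^{kB}$. Hence $\mathsf P_0(A')\le n^ke^{kB-n\eta}$. For $C$ large we have

$$k(B+\log n)/n\le\varepsilon/8,\qquad n^{-1}\log2\le\varepsilon/8 .$$

Now (17) and (19) give $p_m\le e^{-m(\eta-3\varepsilon/8)}$. Every term of the first sum in (13) is therefore at least $\eta-\varepsilon/2$.

Combining this with (18), we find that on the event $\{U_{[N]}\ge2\gamma\}$, except with probability $2\delta$,

$$V\ge N(\eta-\varepsilon/2)-2n\bar\eta-\frac{\bar\eta\,n}{4\gamma^2}\log\frac Nn-\log R-3 .$$

Here $\log R=O(\log N)$. The right side is at least $N(\eta-\varepsilon)$ when $N\ge Cn$ and $C$ is large.

Finally, apply (17) under $\pi^1$ to the complement of $A$. This gives

$$\mathsf P_1\{U_{[N]}<2\gamma\}\le e^{-N(\beta-3\varepsilon/8)}.$$

Adding $2\delta$ leaves a total of at most $e^{-N(\beta-\varepsilon)}$ for $C$ large. ∎

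Certificates for several detectors can be combined by averaging their exponentials. The cost is the logarithm of the number of detectors.

For example, take all admissible $n$ and all programs of at most $\log_2N$ bits, each stopped at a fixed polynomial time bound. The cost is at most $\log(2N^2)$. The result is a single polynomial-time certificate that satisfies part (ii), with this additional loss, for all these programs and all alternatives at once. This is a computational counterpart of Hoeffding's universal test [21]. There is no need to determine which programs have small false-alarm probability.

The loss of $n$ observations in part (i) cannot be avoided.

**Proposition 3.3:** Let $\pi^0$ be uniform on $K$ letters, and let $\eta>0$ be such that $e^{-\eta}K$ is an integer. Suppose that a test on $N\ge n$ observations makes at most $q$ calls to $\phi$, and has false-alarm probability at most $e^{-t}$ for every $\phi$. Then there exist $\phi$ and $\pi^1$ with

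$$\mathsf P_0\{\phi=1\}\le e^{-n\eta},\qquad\mathsf P_1\{\phi=0\}\le n^2e^\eta/K,$$

for which the power of the test is at most

$$\tfrac14+n^2e^\eta/K+4(q+1)e^{(N-n)\eta-t}.$$

*Proof.* Put $\kappa=4(q+1)$, and draw $M=\lceil e^{n\eta}/\kappa\rceil$ independent uniform subsets of $\mathsf Z$ of size $e^{-\eta}K$. Let $\phi^{\rm all}$ indicate that its arguments are distinct and lie together in one of these subsets. Let $\phi^{\rm one}$ do the same using only the first subset, and let $\pi^1$ be uniform on that subset. The pair $(\phi^{\rm one},\pi^1)$ has the stated error probabilities.

Run the test under $\pi^1$ with $\phi^{\rm one}$, and count $(Z_1,\dots,Z_n)$ as one additional call. These $n$ observations are distinct, except with probability $n^2e^\eta/K$. A call with distinct arguments lies in one of the other subsets with probability at most $(M-1)e^{-n\eta}\le1/\kappa$.

Hence, except with probability $1/4+n^2e^\eta/K$, the test behaves identically with $\phi^{\rm all}$ and the data lie in exactly one subset. By the symmetry argument in Theorem 2.6, rejection on this event has probability at most

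$$e^{-t}e^{N\eta}/M\le\kappa\,e^{(N-n)\eta-t}.$$

The bound holds on average over the first subset, and hence for some choice of it. ∎

For fixed $\eta$ and $K$ of order $N^5$, Theorem 3.2(i) and Prop. 3.3 agree. With polynomially many calls, the largest value of $t$ that can be reached with high power in the worst case is $(N-n)\eta+O(\log N)$.

### C. Supervised learning

Theorem 2.1 also turns the training objective of an SVM into a statistical test. Condition on feature vectors $u_1,\dots,u_N$, and let $H_0$ assert that the labels $y_i\in\{\pm1\}$ are independent fair signs. Let $\ell$ be a non-negative loss and $\Omega$ a non-negative penalty, with $0\in\mathcal F$ and $\Omega(0)=0$. Then

$$S_I(y)=-\inf_{f\in\mathcal F}\Big(\frac1{|I|}\sum_{i\in I}\ell\big(y_if(u_i)\big)+\Omega(f)\Big)$$

is convex and bounded by $\ell(0)$.

The alphabet now has two letters, and each query is one call to the training routine. The number of calls does not depend on the dimension of the features. The correction $\sum_m\Lambda_m$ measures how well the class fits random labels on subsets of the given features, and the user need not supply a bound on it.

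## IV. CONCLUSIONS

A convex statistic can be calibrated at exponentially small levels without computing its partition function, and without any assumption on mixing. The price is that $N\Lambda_N$ is replaced by $\sum_m\Lambda_m$, and black-box procedures must pay this price in the worst case.

Several questions remain open:

(i) The converse concerns profiles in which the summands of (2) are essentially non-negative. We do not know whether the negative summands can be removed in general.

(ii) Theorem 3.2 has cost polynomial in the alphabet size. Prop. 2.5 removes this dependence only for statistics with bounded differences.

(iii) Independence under $H_0$ enters the performance bound through (4). Approximate versions of that inequality may give extensions to Markov null hypotheses.

(iv) The parameters in (7) were chosen for ease of proof, and the resulting polynomials have high degree. Validity holds for any $T$ and $R$, so the practical question is how few updates suffice for power.
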